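# Optimal Frame Transmission without a Universal Sequence: A Complexity Classification of Pairwise-Defined Prediction Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selection and scheduling of interdependent video frames with display deadlines is studied for a link of known capacity. Mehdian and Liang treated tree-like prediction structures by fixing a universal transmission order, and left the joint optimization of several layers open. We classify the problem for every class of structures defined by a rule on how the descendants of two unrelated frames may interleave in display order. Each such class either has a pseudo-polynomial algorithm or is strongly NP-hard. Four short patterns determine this boundary, the existence of a universal order, and, unless P = NP, the existence of a fully polynomial approximation scheme. Our algorithm does not fix a transmission order. It jointly optimizes any number of totally ordered layers that share a convex temporal structure, such as the hierarchical dyadic structure, in time polynomial in the numbers of pictures, layers and timeslots.

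## I. Introduction

A streaming server that cannot deliver a whole video on time must decide what to drop and in which order to send the rest. Scalable coding makes partial delivery useful by dividing the video into temporal, spatial and quality layers [2]. It also couples the two decisions. A frame may be worth sending after its own deadline because others are predicted from it, and its urgency depends on which of those others will be displayed.

Mehdian and Liang [1] separated the two decisions. For the Sequential and Isomorphically Ordered (SIO) class, and for the hierarchical dyadic structure, they found a *universal sequence*: one ordering of all frames that always contains an optimal schedule as a subsequence. They left aside the joint optimization of multiple layers. Their approach cannot settle that problem, since three pictures in two layers can already have no universal sequence.

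This work asks which prediction structures can be scheduled optimally, with or without such a sequence. The key property of an SIO structure concerns pairs of frames: if neither depends on the other, their descendants do not interleave. We consider all rules of this pairwise kind.

We make three contributions.

- *First*, we identify the *crossing-free* class and solve it exactly in $O(N^4+N^3T^3)$ time, for $N$ frames and $T$ timeslots. The class contains both classes of [1].
- *Second*, we show that every pairwise rule either stays inside this class or gives a strongly NP-hard problem. We also find the exact boundaries for a universal sequence and, unless P = NP, for a fully polynomial-time approximation scheme (FPTAS).
- *Third*, we solve the layered problem when the layers are totally ordered and share a *convex* temporal structure, in which each picture is needed by consecutive pictures. Neither the number of layers nor the size of a group of pictures (GOP) has to be bounded. For general SIO temporal structures with an unbounded number of layers, the problem is strongly NP-hard.

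Section II reviews earlier work and Section III gives the model. Section IV states the classification and the structural results behind it. Sections V and VI contain the algorithms, Section VII the hardness results, and Section VIII the application to layered video. Section IX concludes. Proofs are collected in the appendices.

## II. Related Work

The relevant literature comes from machine scheduling, video streaming and the theory of ordered hypergraphs.

### A. Classical Deterministic Scheduling

By Lemma 1 below, solving our problem exactly is equivalent to minimizing the weighted number of late jobs on one machine under precedence constraints, written $1|prec|\sum w_jU_j$. Without precedence constraints, it is solvable in $O(NT)$ time [3]. It is strongly NP-hard for chains of unit jobs [4], and the minimization version for chains has a logarithmic approximation [5].

With one common deadline, the problem becomes the partially ordered knapsack problem, which has an FPTAS for trees [6] and for two-dimensional orders [7]. The survey [8] describes how the shape of the precedence graph affects scheduling complexity. Our conditions concern the graph and the order of the deadlines together.

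### B. Scheduling for Scalable Video Streaming

Lossy channels with dependent packets are studied in [9] and [10]. The Markov decision model in [11] has both temporal and quality layers, but restricts the admissible transmission orders. The algorithm in [12] chooses layers for independently decodable chunks. The closest work is [1], whose model we adopt. On SIO structures, its $O(NT)$ algorithm remains faster than ours.

### C. Forbidden Alternations

ABA-free and ABAB-free hypergraphs were introduced by Keszegh and Pálvölgyi [13]. Ackerman, Keszegh and Pálvölgyi [14] related the latter to outerplanar graphs, and Raman and Singh [15] constructed outerplanar supports for them. In that language, a structure is crossing-free when the initial segments of its descendant sets form an ABAB-free hypergraph. Our Lemma 2 is a form of this outerplanarity adapted to deadlines, and we prove it directly.

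Measuring a union along a triangulation is the idea of Dohmen's chordal sieve [16]. Optimizing over triangulations by dynamic programming is classical [17].

## III. Prediction Structure and Problem Statement

### A. Prediction Structure

A *structure* is a directed acyclic graph on frames $1,\dots,N$, numbered in display order. A frame may be a whole picture or one layer of a picture. An edge $x\to v$ means that $v$ is predicted from $x$.

Let $A_v$ consist of $v$ and all its ancestors. We say that $v$ *needs* $x$ if $x\in A_v$. As in [1], two frames are *irrelevant* if neither needs the other. For a set $S$ of frames, write
$$A(S)=\bigcup_{v\in S}A_v,\qquad S_{\le v}=\{s\in S:s\le v\},\qquad S(u,w)=\{s\in S:u<s<w\}.$$
The sets $S_{<v}$ and $S_{\ge v}$ are defined likewise. We use two sentinels, $0$ and $N+1$, with $A_0=A_{N+1}=\emptyset$.

### B. Quality Optimization under Limited Link Capacity

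An *instance* gives each frame $v$ a transmission time $p_v$, a reward $q_v$ and a deadline $d_v$. These are nonnegative integers written in binary, with $d_1\le\dots\le d_N$. We write $p(X)$ and $q(X)$ for sums over a set $X$. Let $T=d_N$ and $Q=\sum_vq_v$, both assumed positive.

A *transmission sequence* is a list of distinct frames, sent back to back from time $0$. Frame $v$ is *successful* if all of $A_v$ has arrived by time $d_v$. A late frame earns nothing itself but still serves its descendants. The *Scheduling Problem* is to maximize the total reward of the successful frames. The maximum is denoted by OPT.

A known time-varying capacity fits the same model: measure $p_v$ in bits, and let $d_v$ be the number of bits deliverable before $v$ is displayed. All running times below count arithmetic operations.

Call a set *feasible* if some sequence makes all its members successful. The usual earliest-deadline argument gives the following test.

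**Lemma 1.** *A set $S$ is feasible if and only if*
$$p(A(S_{\le v}))\le d_v\quad\text{for all }v\in S.\tag{1}$$
*The corresponding sequence can be chosen to send ancestors before their descendants.*

*Proof:* Appendix A. ∎

Thus OPT is the largest value of $q(S)$ subject to (1).

## IV. Properties of an Optimal Schedule

### A. Pair Words and Pairwise Rules

**Definition 1.** For distinct frames $x$ and $y$, scan all frames in display order and write

- $a$ for a frame that needs $x$ but not $y$,
- $b$ for a frame that needs $y$ but not $x$,
- $c$ for a frame that needs both.

Merging each run of equal letters into one letter gives the *word* $W(x,y)$. A pattern *occurs* in the structure if it is a subsequence, not necessarily contiguous, of some $W(x,y)$.

The word $W(y,x)$ is $W(x,y)$ with $a$ and $b$ exchanged. A word contains both $a$ and $b$ exactly when the pair is irrelevant.

**Definition 2.** A structure is *$aba$-free* if $aba$ does not occur. It is *crossing-free* if neither $abab$ nor $abac$ occurs.

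Every $aba$-free structure is crossing-free. Both properties can be tested in $O(N^3)$ time by scanning all words.

**Definition 3.** A *pairwise rule* is a finite or infinite set $\mathcal W$ of words that is closed under exchanging $a$ and $b$. It *permits* every subsequence of its members. The class $\mathcal C(\mathcal W)$ consists of all structures in which the word of every irrelevant pair is permitted.

For example, Lemma 1 of [1] says that in an SIO structure, the subtrees rooted at two irrelevant frames are displayed one entirely before the other. Hence every SIO structure lies in $\mathcal C(\{ab,ba\})$.

### B. The Classification

**Theorem 1.** *Let $\mathcal W$ be a pairwise rule, and consider the Scheduling Problem on $\mathcal C(\mathcal W)$.*

1. *If $\mathcal W$ permits neither $abab$ nor $abac$, the problem is solvable in $O(N^4+N^3T^3)$ time. Otherwise it is strongly NP-hard, even when $d_v=v$ and $p_v\ge1$ for all $v$.*
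2. *If $\mathcal W$ does not permit $aba$, the problem is solvable in $O(N^4+N^3\min\{T,Q^2\})$ time and has an FPTAS. Otherwise it is NP-hard even with unit rewards, and has no FPTAS unless P = NP.*
3. *All structures in $\mathcal C(\mathcal W)$ have a universal sequence if and only if $\mathcal W$ permits neither $aba$ nor $abc$.*

*Proof:* Appendix F, from Theorems 2–5 below. ∎

**Table I.** The four cases. Negative entries in the last two columns assume P ≠ NP.

| The rule permits | Universal sequence always exists | FPTAS | Pseudo-polynomial algorithm |
|---|---|---|---|
| neither $aba$ nor $abc$ | yes | yes | yes |
| $abc$, but not $aba$ | no | yes | yes |
| $aba$, but neither $abab$ nor $abac$ | no | no | yes |
| $abab$ or $abac$ | no | no | no |

Under the convention $T=O(N)$ used in [1], part 1 says that every pairwise class is either polynomially solvable or NP-hard.

### C. Existence of a Universal Sequence

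A *universal sequence* of a structure is an ordering of all its frames such that, in every instance on that structure, some subsequence of the ordering is an optimal transmission sequence.

**Theorem 2.** *A structure has a universal sequence if and only if neither $aba$ nor $abc$ occurs in it.*

*Proof:* Appendix A. ∎

This corrects one statement of [1]. A structure is called *quasi-SIO* there if it becomes SIO when the edges from each I-frame to the preceding GOP are deleted. Theorem 4 of [1] asserts a universal sequence for every such structure.

Take the display order $I_1,B,P,I_2$, where $B$ is predicted from $I_1$ and $I_2$, and $P$ from $I_1$. This structure is quasi-SIO, but $W(I_2,P)=aba$. The assertion therefore needs a further hypothesis. It does hold for the dyadic structure used in the experiments of [1], and Section VIII shows that our algorithm covers the entire quasi-SIO class.

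### D. Decomposition of the Successful Frames

Without a universal sequence, we decompose the set of successful frames instead. Fix a set $S$.

**Definition 4.** A pair $u<w$ from $S\cup\{0,N+1\}$ is *sealed* if
$$A(S(u,w))\cap A(S_{\le u})\subseteq A_u,\tag{2}$$
$$A(S(u,w))\cap A(S_{\ge w})\subseteq A_u\cup A_w.\tag{3}$$

Thus any data shared between the inside and the outside of a sealed pair is needed by one of its endpoints. The pair $(0,N+1)$ is always sealed. The next lemma is the main structural step.

**Lemma 2.** *Suppose the structure is crossing-free, $(u,w)$ is sealed, and $S(u,w)\ne\emptyset$. Then there is $v\in S(u,w)$ such that $(u,v)$ and $(v,w)$ are both sealed. If the structure is $aba$-free, $v$ can be chosen so that also $A(S(u,v))\subseteq A_u\cup A_v$.*

*Proof:* Appendix B. ∎

Starting from $(0,N+1)$ and splitting repeatedly gives a binary tree of sealed pairs, which we call the *decomposition* of $S$. Define
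$$t_v=p(A(S_{\le v})),\qquad z_{uw}=p\big(A(S(u,w))\setminus(A_u\cup A_w)\big).$$
Here $t_v$ is the load in (1), and $z_{uw}$ is the load private to the inside of $(u,w)$. We also use two quantities that do not depend on $S$:
$$\lambda(u,v)=p(A_v\setminus A_u),\qquad \mu(u,v,w)=p\big(A_v\setminus(A_u\cup A_w)\big).$$

**Lemma 3.** *If $(u,w)$, $(u,v)$ and $(v,w)$ are sealed, then*
$$t_v=t_u+z_{uv}+\lambda(u,v),\qquad z_{uw}=z_{uv}+z_{vw}+\mu(u,v,w).\tag{4}$$

*Proof:* Appendix B. ∎

## V. Optimal Schedule for the Crossing-Free Class

The decomposition depends on the unknown set $S$, so the algorithm searches for both together.

### A. Partial Solutions

A set $R\subseteq\{u+1,\dots,w-1\}$ is *admissible for* $(u,w,t,z)$ if
$$t+p\big(A(R_{\le r})\setminus A_u\big)\le d_r\quad\text{for all }r\in R,\tag{5}$$
$$p\big(A(R)\setminus(A_u\cup A_w)\big)\le z.\tag{6}$$
Condition (5) says that $R$ can be served from time $t$ when the receiver already holds $A_u$. Condition (6) bounds its private load, and we allow $z=\infty$. A set admissible for $(0,N+1,0,z)$ is feasible.

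**Lemma 4.** *In any structure, let $R_1$ be admissible for $(u,v,t,z_1)$ and $R_2$ for $(v,w,\tau,z_2)$. If*
$$t+z_1+\lambda(u,v)\le\tau\le d_v,\qquad z_1+z_2+\mu(u,v,w)\le z,\tag{7}$$
*then $R_1\cup\{v\}\cup R_2$ is admissible for $(u,w,t,z)$.*

*Proof:* Appendix C. ∎

### B. Computation of Optimal Schedule

For $0\le u<w\le N+1$ and $t,z\in\{0,\dots,T\}$, define
$$F(u,w,t,z)=\max\Big\{0,\ \max\big[q_v+F(u,v,t,z_1)+F(v,w,\tau,z_2)\big]\Big\}.\tag{8}$$
The inner maximum ranges over $u<v<w$ and $z_1,z_2,\tau\in\{0,\dots,T\}$ satisfying (7). An empty maximum is $-\infty$. The first option selects no frame between $u$ and $w$. The second selects $v$ and solves the two sides. Entries are computed in increasing order of $w-u$.

**Theorem 3.** *Suppose the structure is crossing-free.*

1. *$\mathrm{OPT}=F(0,N+1,0,T)$, and an optimal sequence can be computed in $O(N^4+N^3T^3)$ time.*
2. *For $0<\epsilon\le1$, one can compute a sequence that earns at least the original OPT on a link $1+\epsilon$ times as fast, in time polynomial in the input length and $1/\epsilon$.*

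*Proof:* Appendix C. ∎

Since Lemma 4 holds in every structure, (8) returns a feasible schedule on any input. The crossing-free property is needed only for optimality.

## VI. Optimal Schedule for the $aba$-Free Class

In this class, Lemma 2 gives $z_{uv}=0$ at every split, and the argument $z$ can be removed. Call $v$ *eligible* for $(u,w)$ if $u<v<w$ and either $w=N+1$ or $\mu(u,v,w)=0$. Define
$$H(u,w,t)=\max\Big\{0,\ \max\big[q_v+H(u,v,t)+H(v,w,t+\lambda(u,v))\big]\Big\},\tag{9}$$
where the inner maximum ranges over eligible $v$ with $t+\lambda(u,v)\le d_v$.

**Theorem 4.** *For $aba$-free structures, $\mathrm{OPT}=H(0,N+1,0)$. An optimal sequence can be computed in $O(N^4+N^3\min\{T,Q^2\})$ time. For $0<\epsilon<1$, a sequence with reward at least $(1-\epsilon)\mathrm{OPT}$ can be computed in $O(N^7/\epsilon^2)$ time.*

*Proof:* Appendix D. ∎

## VII. Hardness of the Remaining Classes

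To cover every pairwise rule, each reduction must use only the offending pattern and its subsequences. For a word $\omega$, let $\mathcal C_\omega$ be the class whose rule consists of $\omega$ and its image under exchanging $a$ and $b$.

**Theorem 5.**

1. *On each of $\mathcal C_{abab}$ and $\mathcal C_{abac}$, the Scheduling Problem is strongly NP-hard, even when $d_v=v$ and $p_v\ge1$ for all $v$.*
2. *On $\mathcal C_{aba}$, it is NP-hard with unit rewards and has no FPTAS unless P = NP.*
3. *Under the Strong Exponential Time Hypothesis (SETH), for no $\epsilon>0$ can it be solved on $\mathcal C_{aba}$ in time $T^{2-\epsilon}$ times a polynomial in the input length.*

*Proof:* Appendix E. ∎

Under SETH, a running time linear in $T$ and polynomial in the input length is therefore possible exactly for the rules that exclude $aba$.

## VIII. Optimal Schedule for Layered Video

### A. Layered and Convex Structures

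Take a *temporal structure* on pictures $1,\dots,n$. Its *$L$-layer extension* has a frame $(f,\ell)$ for each picture $f$ and each layer $1\le\ell\le L$, with
$$(g,m)\text{ needs }(f,\ell)\iff g\text{ needs }f\text{ and }m\ge\ell.$$
Frames are ordered by picture and then by layer, and the layers of a picture share a deadline. Transmission times and rewards are arbitrary. A layer absent from some picture is given zero transmission time and zero reward.

Even for the chain $1\to2\to3$ with two layers, the frames $(1,2),(2,1),(3,2)$ produce $abc$ in $W((1,2),(2,1))$. By Theorem 2, there is no universal sequence. A direct dynamic program could record how many layers of each reference picture have been sent, but a chain of $h$ reference pictures has $\binom{L+h}{h}$ such states.

**Definition 5.** A temporal structure is *convex* if, for every picture, the pictures that need it are consecutive in display order.

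The hierarchical dyadic structure is convex. A B-picture placed midway between its references $i$ and $j$ is needed by exactly the pictures strictly between $i$ and $j$. An I- or P-picture is needed by the run of B-pictures just before it, and by all pictures from itself to the end of its GOP.

The classical IBBP structure is also convex. Its I- and P-pictures behave in the same way, and each B-picture is needed only by itself. Neither $aba$ nor $abc$ can occur in a convex structure, so a single layer always has a universal sequence.

### B. Joint Optimization of All Layers

**Theorem 6.** *Every quasi-SIO structure is crossing-free, and so is every $L$-layer extension of a convex structure. In particular, a jointly optimal schedule for $L$ layers of a convex structure on $n$ pictures can be computed in $O((nL)^4+(nL)^3T^3)$ time.*

*Proof:* Appendix G. ∎

The next theorem shows three limits of this result.

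**Theorem 7.** *Let the number of layers be part of the input.*

1. *For layered convex structures, there is no FPTAS unless P = NP.*
2. *For layered SIO structures, the problem is strongly NP-hard.*
3. *If layers have two independent indices, ordered componentwise, the problem is strongly NP-hard even for the temporal structure $IPP\cdots P$.*

*Proof:* Appendix G. ∎

## IX. Conclusion and Discussion

Optimal frame transmission has been classified for all pairwise rules. Unless P = NP, the crossing-free class is the unique largest pairwise class with a pseudo-polynomial algorithm. It includes the dyadic structure with any number of totally ordered layers, where a fixed transmission order no longer suffices.

The results are worst-case statements, and we have not evaluated the algorithms on video traces. The classification does not cover restrictions that are not pairwise, such as a bound on the decoder's picture buffer. Two questions remain for the crossing-free class: whether $T^3$ can be reduced to $T^2$, and whether there is a polynomial-time approximation scheme that needs no extra capacity.

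## Appendix A: Proof of Lemma 1 and Theorem 2

### A. Lemma 1

Suppose all members of $S$ are successful, and let $v\in S$. Deadlines are nondecreasing, so all of $A(S_{\le v})$ arrives by time $d_v$. This gives (1).

Conversely, process the members $v$ of $S$ in display order, and send the unsent part of $A_v$ in topological order. The step for $v$ ends at time $p(A(S_{\le v}))\le d_v$. ∎

### B. Theorem 2

*Sufficiency.* Let $x$ precede $y$ when the first letter of $W(x,y)$ other than $c$ is $a$. This is the decreasing lexicographic order of the vectors $(\mathbf 1[x\in A_v])_{v=1}^N$. These vectors are distinct because the graph is acyclic, so the order is total.

Let $S$ be an optimal feasible set. For $x\in A(S)$, let $e(x)$ be the first member of $S$ that needs $x$. Suppose that $x$ precedes $y$ but $e(y)<e(x)$. In $W(x,y)$, frame $e(y)$ writes $b$, some earlier frame writes $a$, and $e(x)$ writes $a$ or $c$. This is excluded.

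Hence $e$ is nondecreasing along the subsequence formed by $A(S)$. Each set $A(S_{\le v})$ is therefore a prefix of this subsequence. By (1), the subsequence makes all of $S$ successful.

*Necessity.* Let $r_1<r_2<r_3$ produce $aba$ or $abc$ in $W(x,y)$. Set $p_x=p_y=1$ and all other transmission times to zero. For $k=1,2$, form an instance with reward $1$ on $r_k$ and $r_{k+1}$ and reward $0$ elsewhere. Its deadlines are $1$ up to frame $r_k$ and $2$ afterwards.

Frame $r_k$ needs only one of $x$ and $y$, so both instances have optimum $2$. An optimal sequence must send both $x$ and $y$. It must send $x$ first when $k=1$, and $y$ first when $k=2$. No single ordering serves both instances. ∎

## Appendix B: Proof of Lemmas 2 and 3

### A. Lemma 2

Let $v$ be the first member of $S(u,w)$ for which $(v,w)$ satisfies (2). It exists, because the last member of $S(u,w)$ qualifies.

The pair $(u,v)$ inherits (2) from $(u,w)$. To check (3) for $(v,w)$, let $x\in A(S(v,w))\cap A(S_{\ge w})$. By (3) for $(u,w)$, we have $x\in A_u\cup A_w$. If $x\in A_u$, then $x\in A(S_{\le v})$, and (2) for $(v,w)$ gives $x\in A_v$. So $(v,w)$ is sealed.

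It remains to prove (3) for $(u,v)$, together with the last assertion of the lemma. Say that a frame $x$ *skips* $s\in S(u,v)$ if $s$ does not need $x$, but $x$ is needed both by a member of $S_{<s}$ and by some $r\in S$ with $s<r\le v$.

*Step 1: Every $s\in S(u,v)$ is skipped.* By the choice of $v$, condition (2) fails for $(s,w)$. So some $x\notin A_s$ is needed by a member of $S_{<s}$ and by some $r\in S(s,w)$. If $r>v$, then (2) for $(v,w)$ shows that $v$ needs $x$ as well. In either case $x$ skips $s$.

Now consider any frame
$$y\in A(S(u,v))\setminus(A_u\cup A_v).$$
By (2) for $(u,v)$, no member of $S_{\le u}$ needs $y$. Let $i$ and $j$ be the first and last members of $S(u,v)$ that need $y$. Call a frame *old* if it belongs to $A(S_{<i})$. Thus $y$ is not old.

*Step 2: Every $s\in S$ with $i\le s<v$ is skipped by an old frame.* We use induction on $s$. By Step 1, some frame $x'$ skips $s$. If $x'$ is old, as it must be when $s=i$, we are done.

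Otherwise, let $l$ be the last member of $S_{<s}$ that needs $x'$, so that $i\le l<s$. Choose $r>s$ that needs $x'$. By induction, an old frame $x$ skips $l$. Choose $r_0\in S_{<i}$ that needs $x$, and let $l'$ be the first member of $S$ after $l$ that needs $x$. Then $l'\le v$.

Suppose that $l'\le s$. The frames $r_0<l<l'<r$ then write the following letters in $W(x,x')$:

- $r_0$ writes $a$, since $x'$ is not old.
- $l$ writes $b$, since $x$ skips $l$.
- $l'$ writes $a$, since no member of $S$ after $l$ and up to $s$ needs $x'$.
- $r$ writes $b$ or $c$.

This contradicts the crossing-free property. Hence $l'>s$, and the old frame $x$ skips $s$.

*Step 3: Conclusion.* By Step 2, an old frame $x$ skips $j$. So $x$ is needed by members $r_1$ and $r_3$ of $S$ with $r_1<i$ and $j<r_3\le v$. Neither of them needs $y$. Therefore $r_1,j,r_3$ produce $aba$ in $W(x,y)$.

In an $aba$-free structure this is impossible, so no such $y$ exists. In a crossing-free structure, no frame after $v$ can need $y$, since it would extend $aba$ to $abab$ or $abac$. Thus $y\notin A(S_{\ge v})$, which proves (3) for $(u,v)$. ∎

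### B. Lemma 3

Write $P_{uw}=A(S(u,w))\setminus(A_u\cup A_w)$. By (2) for $(u,w)$,
$$A(S_{\le v})\setminus A(S_{\le u})=\big(A(S(u,v))\cup A_v\big)\setminus A_u.$$
The right side is the disjoint union of $P_{uv}$ and $A_v\setminus A_u$. This gives the first identity.

By (3) for $(u,v)$, the set $P_{uv}$ is disjoint from $A(S_{\ge v})$, and hence from $A_v$, $A_w$ and $P_{vw}$. By (2) for $(v,w)$, the set $P_{vw}$ is disjoint from $A_u$ and $A_v$. It follows that $P_{uw}$ is the disjoint union of $P_{uv}$, $P_{vw}$ and $A_v\setminus(A_u\cup A_w)$. This gives the second identity. ∎

## Appendix C: Proof of Lemma 4 and Theorem 3

### A. Lemma 4

Let $R=R_1\cup\{v\}\cup R_2$. For $r\in R_1$, condition (5) is unchanged. For $r\in\{v\}\cup R_2$, the set $A(R_{\le r})\setminus A_u$ is contained in
$$\big[A(R_1)\setminus(A_u\cup A_v)\big]\cup\big[A_v\setminus A_u\big]\cup\big[A((R_2)_{\le r})\setminus A_v\big].$$
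So the left side of (5) is at most $\tau+p(A((R_2)_{\le r})\setminus A_v)$. This is at most $d_r$, by (7) if $r=v$ and by the admissibility of $R_2$ otherwise.

Similarly, $A(R)\setminus(A_u\cup A_w)$ is contained in
$$\big[A(R_1)\setminus(A_u\cup A_v)\big]\cup\big[A_v\setminus(A_u\cup A_w)\big]\cup\big[A(R_2)\setminus(A_v\cup A_w)\big].$$
Its load is at most $z_1+\mu(u,v,w)+z_2\le z$. ∎

### B. Theorem 3, Part 1

By Lemma 4 and induction on $w-u$, each entry of $F$ is the reward of an admissible set, which can be recovered by backtracking. Hence $F(0,N+1,0,T)\le\mathrm{OPT}$.

Conversely, take an optimal feasible set $S$ and its decomposition. All values $t_v$ and $z_{uw}$ are at most $p(A(S))\le T$. By (1) and (4), every split satisfies (7) with
$$(t,z,z_1,z_2,\tau)=(t_u,z_{uw},z_{uv},z_{vw},t_v).$$
Induction from the leaves gives $F(u,w,t_u,z_{uw})\ge q(S(u,w))$. Since $F$ is nondecreasing in $z$, the root gives $F(0,N+1,0,T)\ge\mathrm{OPT}$.

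By induction, $F$ is also nonincreasing in $t$. It therefore suffices to enumerate $v$ and $z_1$, and to take $\tau=t+z_1+\lambda(u,v)$ and $z_2=z-z_1-\mu(u,v,w)$. There are $O(N^2T^2)$ entries, each requiring $O(NT)$ operations. All values of $\lambda$ and $\mu$ can be computed in $O(N^4)$ time. Lemma 1 converts the resulting set into a sequence. ∎

### C. Theorem 3, Part 2

Let $\delta=\epsilon/(4N)$. Define a grid by $g_0=0$ and $g_{k+1}=\lfloor(1+\delta)(g_k+1)\rfloor$. Rounding a nonnegative integer up to the grid multiplies it by at most $1+\delta$. Since $g_{k+1}+1>(1+\delta)(g_k+1)$, the grid has $O(\delta^{-1}\log(2T))$ points in $[0,2T]$.

Evaluate (8) with $t,z,z_1,z_2,\tau$ restricted to these points and with deadlines $(1+\epsilon)d_v$. Return the best entry $F(0,N+1,0,z)$. This takes polynomial time, and by Lemma 4 the resulting set is feasible on the faster link.

To bound its reward, round the decomposition of an optimal set $S$. Put $\hat z_{uw}=0$ at the leaves. Working upward, let $\hat z_{uw}$ be $\hat z_{uv}+\hat z_{vw}+\mu(u,v,w)$ rounded up. Then put $\hat t_0=0$ and, working downward, let $\hat t_v$ be $\hat t_u+\hat z_{uv}+\lambda(u,v)$ rounded up.

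Any path in the tree has at most $N$ splits, so (4) gives
$$\hat z_{uw}\le(1+\delta)^Nz_{uw},\qquad \hat t_v\le(1+\delta)^{2N}t_v\le e^{\epsilon/2}d_v\le(1+\epsilon)d_v.$$
All rounded values lie in $[0,2T]$ and satisfy the modified constraints (7). The returned reward is thus at least $q(S)$. ∎

## Appendix D: Proof of Theorem 4

*Correctness.* Apply Lemma 4 with $z=0$ for pairs with $w\le N$, and with $z=\infty$ for pairs with $w=N+1$. It shows that every entry of $H$ is the reward of an admissible set. So $H(0,N+1,0)\le\mathrm{OPT}$.

Conversely, decompose an optimal set using the last assertion of Lemma 2. Every left child $(u,v)$ has $z_{uv}=0$. By (4), so do all its descendants, and hence all pairs of the decomposition with $w\le N$. Again by (4), every split uses an eligible $v$, and $t_v=t_u+\lambda(u,v)\le d_v$. Induction gives $H(u,w,t_u)\ge q(S(u,w))$. Once $\lambda$ and $\mu$ are known, the table takes $O(N^3T)$ time.

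*Indexing by reward.* Put $\sigma(u,w,0)=+\infty$. For $1\le\rho\le Q$, put
$$\sigma(u,w,\rho)=\max\ \min\big\{\sigma(u,v,\rho_1),\ d_v-\lambda(u,v),\ \sigma(v,w,\rho_2)-\lambda(u,v)\big\}.$$
The maximum ranges over eligible $v$ and $0\le\rho_1\le\rho$, with $\rho_2=\max\{0,\rho-q_v-\rho_1\}$. Comparing this with (9), induction on $w-u$ shows that for $0\le t\le T$,
$$H(u,w,t)\ge\rho\iff t\le\sigma(u,w,\rho).$$
In the forward direction, take a maximizing $v$ and $\rho_1=\min\{\rho,H(u,v,t)\}$. Thus OPT is the largest $\rho$ with $\sigma(0,N+1,\rho)\ge0$. This table takes $O(N^3Q^2)$ time.

*Approximation.* We scale rewards as in [18]. First set $q_v=0$ whenever $p(A_v)>d_v$, since such a frame is never successful. The largest remaining reward $q^*$ is at most OPT, and the case $q^*=0$ is trivial.

Replace each $q_v$ by $\lfloor Nq_v/(\epsilon q^*)\rfloor$ and solve exactly. The new total reward is at most $N^2/\epsilon$, which gives the stated time. The loss in original reward is at most $\epsilon q^*\le\epsilon\,\mathrm{OPT}$. ∎

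## Appendix E: Proof of Theorem 5

### A. The Pattern $abab$

In unsplittable flow on a path with uniform capacity $U$, each task $i=1,\dots,n$ has an integer interval $[l_i,r_i)$, a demand $\kappa_i$ and a profit $\gamma_i$. The goal is a most profitable set $X$ of tasks such that
$$\sum_{i\in X:\ l_i\le j<r_i}\kappa_i\le U\quad\text{for every }j.\tag{10}$$
This problem is strongly NP-hard [22].

For each task, create frames $x_i\to y_i$ at positions $l_i$ and $r_i$. Display the frames in order of position, breaking ties arbitrarily. A frame at position $j$ has deadline
$$U_j=U+\sum_{i:\,r_i\le j}\kappa_i.$$
With $V=1+\sum_i\gamma_i$, set
$$p(x_i)=\kappa_i,\quad p(y_i)=0,\quad q(x_i)=\gamma_i,\quad q(y_i)=V.$$
Two irrelevant frames are needed by disjoint sets of at most two frames each. Their word is therefore a subsequence of $abab$ or $baba$.

The set of all $y_i$ is feasible, so by the choice of $V$ every optimal set contains it. Add $\{x_i:i\in X\}$ to this set. The load of the members at positions up to $j$ is $U_j-U$ plus the left side of (10). Since $U_j$ is nondecreasing, the set is feasible exactly when (10) holds. Hence OPT equals $nV$ plus the optimal profit.

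### B. The Pattern $abac$

We reduce from Independent Set [20]. Take a graph with vertices $1,\dots,n$ and edges $e_1,\dots,e_m$, where $m\ge1$, and a target $1\le k<n$.

For each vertex $i$, create a chain $x_{i,1}\to\dots\to x_{i,m+1}$. Display these chains one after another, followed by frames $y_1,\dots,y_m$. Add an edge $x_{i,j}\to y_j$ for all $i$ and all $j\le m$.

Frame $x_{i,j}$ is needed by $x_{i,j},\dots,x_{i,m+1}$ and by $y_j,\dots,y_m$. For $i<i'$, the word $W(x_{i,j},x_{i',j'})$ is thus one of $ab$, $aba$, $abc$ and $abac$. Each $y_j$ is needed only by itself, so for any $x$ irrelevant to it, $W(x,y_j)$ is a subsequence of $aba$. The structure lies in $\mathcal C_{abac}$.

Define
$$\eta_{i,0}=m,\qquad \eta_{i,j}=m-j+\mathbf 1[i\in e_j]\ \ (1\le j\le m),\qquad \eta_{i,m+1}=0,$$
and let $p(x_{i,j})=\eta_{i,j-1}-\eta_{i,j}\ge0$. Each chain has total load $m$. Give all chain frames deadline $km$, and give $y_j$ deadline $km+(n-k)j-1$. These deadlines are nondecreasing. The frames $x_{i,m+1}$ and $y_j$ have reward $1$, and all others have reward $0$.

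At most $k$ chain ends can be successful. A reward of $k+m$ therefore requires all $y_j$, together with the ends of a set $X$ of exactly $k$ chains. These ends meet their deadlines, and the load at $y_j$ is
$$nm-\sum_{i\notin X}\eta_{i,j}=km+(n-k)j-|e_j\setminus X|.$$
It meets the deadline exactly when $e_j\not\subseteq X$. Thus $\mathrm{OPT}\ge k+m$ if and only if the graph has an independent set of size $k$.

### C. Positive Sizes and Equally Spaced Deadlines

In either construction, replace $p_v$ and $d_v$ by
$$p'_v=2Np_v+1,\qquad d'_v=2Nd_v+N+v-1.$$
For every set $Y$, we have $p'(Y)\le d'_v$ if and only if $p(Y)\le d_v$. The new deadlines are positive and strictly increasing.

At each unused deadline in $\{1,\dots,d'_N\}$, insert an isolated frame with transmission time $1$ and reward $0$. This changes neither OPT nor the existing words. If $y$ is an inserted frame, then $W(x,y)$ is a subsequence of $aba$, which both rules permit. All numbers are polynomially bounded, so the new instance has polynomial size. This proves part 1.

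### D. The Pattern $aba$

We encode a knapsack problem with two constraints, following the classical argument against an FPTAS for that problem [19]. Given nonnegative integers $\alpha_i,\beta_i,\gamma_i,B_1,B_2,\Gamma$ and $1\le k\le n$, we ask for $X\subseteq\{1,\dots,n\}$ with
$$|X|=k,\quad\alpha(X)\le B_1,\quad\beta(X)\le B_2,\quad\gamma(X)\ge\Gamma.\tag{11}$$

Use the display order $x_1,\dots,x_n,y_n,\dots,y_1$ with edges $x_i\to y_i$. The pairs are nested, so the structure lies in $\mathcal C_{aba}$. Let
$$K=\max\{B_1,\alpha_1,\dots,\alpha_n\},\qquad M=kK+B_2+1,\qquad V=1+\sum_i\gamma_i,$$
and assign the following parameters.

| Frame | Transmission time | Reward | Deadline |
|---|---|---|---|
| $x_i$ | $M+\alpha_i$ | $V$ | $kM+B_1$ |
| $y_i$ | $K+\beta_i-\alpha_i$ | $V+\gamma_i$ | $kM+kK+B_2$ |

Since $T<(k+1)M$, a feasible set involves at most $k$ indices. A set of fewer than $2k$ frames has reward less than $2kV$. So a feasible set of reward at least $2kV+\Gamma$ has the form $\{x_i,y_i:i\in X\}$ with $|X|=k$.

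For such a set, (1) reads $\alpha(X)\le B_1$ and $\beta(X)\le B_2$, and the reward is $2kV+\gamma(X)$. Hence $\mathrm{OPT}\ge2kV+\Gamma$ exactly when (11) is solvable.

*Part 2.* Given $2k$ positive integers $\alpha_i$ with sum $2B$, it is NP-complete to decide whether $k$ of them sum to $B$ [20, problem SP12]. This is (11) with
$$\beta_i=2B-\alpha_i,\quad B_1=B,\quad B_2=(2k-1)B,\quad\gamma_i=\Gamma=0.$$
All rewards then equal $1$. An FPTAS run with $\epsilon=1/(N+1)$ would find the exact optimum.

*Part 3.* Under SETH, for no $\epsilon'>0$ can Subset Sum with $n$ numbers and target $\Theta$ be solved in time $\Theta^{1-\epsilon'}2^{o(n)}$ [21].

Let the numbers be $\theta_i\le\Theta$, and put $J=\lceil\sqrt\Theta\rceil$. Write $\theta_i=\alpha_iJ+\beta_i$ with $0\le\beta_i<J$, and set $\gamma_i=\theta_i$ and $\Gamma=\Theta$. Try every $k$ and every nonnegative pair $(B_1,B_2)$ with $B_1J+B_2=\Theta$ and $B_2<nJ$. This gives at most $n^2$ instances of (11).

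A solution of any of them has both $\theta(X)\le\Theta$ and $\theta(X)\ge\Theta$. Conversely, a subset $X$ with sum $\Theta$ solves the instance with $k=|X|$, $B_1=\alpha(X)$ and $B_2=\beta(X)$.

Each resulting scheduling instance has $T=O(n^2\sqrt\Theta)$. For $0<\epsilon<1$, the supposed algorithm would solve Subset Sum in time $\Theta^{1-\epsilon/2}(n+\log\Theta)^{O(1)}$, a contradiction. ∎

## Appendix F: Proof of Theorem 1

Each of the four patterns contains both $a$ and $b$, so it can occur only in the word of an irrelevant pair. A pattern that $\mathcal W$ does not permit therefore occurs in no member of $\mathcal C(\mathcal W)$. The positive statements follow from Theorems 2–4.

If $\mathcal W$ permits $\omega$, then $\mathcal C_\omega\subseteq\mathcal C(\mathcal W)$. Theorem 5 gives the negative statements in parts 1 and 2.

For part 3, take three frames. The single edge $1\to3$ gives a member of $\mathcal C_{aba}$ with $W(1,2)=aba$. The edges $1\to3$ and $2\to3$ give a member of $\mathcal C_{abc}$ with $W(1,2)=abc$. By Theorem 2, neither has a universal sequence. ∎

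## Appendix G: Proof of Theorems 6 and 7

### A. Theorem 6

Say that $y$ *interrupts* $x$ if some frame that needs $y$ but not $x$ lies between two frames that need $x$. If $W(x,y)$ contains $abab$ or $abac$, then $x$ and $y$ are irrelevant and interrupt each other. It suffices to exclude this.

*Layered convex structures.* Name the two frames $x=(f,\ell)$ and $y=(g,m)$ so that $\ell\le m$. Suppose $(h,k)$ needs $y$ and lies between two frames that need $x$. Then $k\ge m\ge\ell$, and by convexity $h$ needs $f$. So $(h,k)$ needs $x$, and $y$ does not interrupt $x$. The running time follows from Theorem 3 with $N=nL$.

*Quasi-SIO structures.* In the model of [1], I-frames have no parents, and every frame needs the I-frame that begins its GOP. An I-frame is needed only in its own GOP and the preceding one. Let $x$ and $y$ be irrelevant.

Suppose first that one of them, say $x$, is not an I-frame. Delete the edges from I-frames to preceding GOPs. This gives an SIO structure and does not change which frames need $x$.

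Let $v$ lie between two frames that need $x$, and suppose $v$ does not need $x$. In the SIO structure, $W(x,v)$ is then neither $ab$ nor $ba$, so $v$ must be an ancestor of $x$. If $v$ needed $y$, then $x$ would need $y$. Hence $y$ does not interrupt $x$.

Now suppose both are I-frames, with $x$ displayed first. A frame that needs $y$ lies in the GOP of $x$ or later. In the first case it needs $x$. In the second it follows every frame that needs $x$. Again $y$ does not interrupt $x$. ∎

### B. Theorem 7

*Parts 1 and 2.* Take an instance consisting of $n$ disjoint pairs $x_i\to y_i$. Regard its frames as pictures, with the same display order and deadlines. Add any edges that lead from a smaller index $i$ to a larger one, and form the $n$-layer extension.

Give the transmission times and rewards of $x_i$ and $y_i$ to the *marked* frames $(x_i,n+1-i)$ and $(y_i,n+1-i)$. Give zero to all other frames. Marked frames with different indices are irrelevant, because temporal dependence can only increase the index, while the layer decreases with it. The optimum is therefore unchanged.

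For part 1, use the unit-reward instances of Appendix E-D and add the edges $x_i\to x_{i+1}$. Picture $x_i$ is then needed by exactly the pictures from $x_i$ to $y_i$, and $y_i$ only by itself. The temporal structure is convex. All rewards are $0$ or $1$, so an FPTAS would again give the exact optimum.

For part 2, use the instances of Appendix E-A and add the edges $y_i\to x_{i+1}$. Add also an initial I-picture, with all parameters zero, as the parent of $x_1$. A picture whose predecessor in this chain is displayed later becomes a B-picture, with the I-picture as its other reference. The dependency order is a single chain, so the temporal structure is SIO.

*Part 3.* Use the instances of Appendix E-A again. Put a new picture $0$, with deadline $0$, before all others, and predict each picture only from the one displayed just before it. The frames are the triples $(f,\ell,m)$ with $1\le\ell,m\le n$, and dependence is componentwise.

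Give $(0,i,n+1-i)$ transmission time $\kappa_i$. Give $(x_i,i,n+1-i)$ and $(y_i,i,n+1-i)$ the rewards of $x_i$ and $y_i$. Set all other transmission times and rewards to zero.

Each rewarded frame with index $i$ needs exactly one of the frames that carry load, namely $(0,i,n+1-i)$. The constraints (1) on sets of rewarded frames are therefore those of the original instance, and the optimum is the same. ∎
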